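# Global Convergence of Limited Memory Block Krylov Subspace Optimization for Almost Every Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method LMSVD of Liu, Wen and Zhang accelerates simultaneous iteration by a Rayleigh–Ritz step over a few earlier iterates. Its convergence theorem guarantees only that cluster points are critical points. We prove convergence to the global maximizer. We consider LMSVD in exact arithmetic on an $m\times n$ matrix with $5\le m\le n$, with its positive stabilization thresholds, any block size $k<m$, any bounded memory, and an algebraic rule for breaking ties. For every full-rank starting block and almost every matrix, the whole sequence of subspaces converges to the dominant singular subspace. It does so either in finitely many steps or with asymptotic factor exactly $\sigma_{k+1}^2/\sigma_k^2$. For a set of integer matrices of density one, the same holds from all full-rank rational starting blocks. The proof uses Galois theory: the eigenvalue problems solved inside the method are too small to annihilate a dominant direction. An example shows that the classical assumptions for simultaneous iteration are not sufficient.

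**Keywords.** dominant singular value decomposition, subspace optimization, global convergence, saddle point, Galois group

## 1 Introduction

The leading singular values and vectors of a matrix determine its best low-rank approximations, and computing them is a basic task in data analysis. Let $A\in\mathbb R^{m\times n}$ with $m\le n$, let $1\le k<m$, and put $B=AA^{\mathrm T}$. The $k$ leading left singular vectors of $A$ solve

$$\max_{X\in\mathbb R^{m\times k}}\ \Phi(X):=\|A^{\mathrm T}X\|_{\mathrm F}^2\quad\text{s.t.}\quad X^{\mathrm T}X=I. \tag{1}$$

Every $k$-dimensional invariant subspace of $B$ is critical for (1). When the singular values are distinct, there are $\binom mk$ such subspaces, and only one of them is wanted.

Simple subspace iteration (SSI) multiplies the current block by $B$ and orthonormalizes the product. It finds the wanted subspace if $\sigma_k>\sigma_{k+1}$ and no direction in the starting subspace is orthogonal to it [15]. Liu, Wen and Zhang [11] proposed to maximize $\Phi$ over the span of a few stored blocks before each multiplication. Their method, LMSVD, is a relative of LOBPCG [7].

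Their main result [11, Theorem 3.1] states that every cluster point is critical. It holds for a class called SSI+, in which the extra step is only required not to decrease $\Phi$. They report numerical evidence that LMSVD almost always reaches the maximum. They also note that a proof would follow if the components of the iterates along the dominant subspace were assumed to stay uniformly nonsingular [11, Section 3.4].

Much of the related theory also leaves the limit unidentified. Łojasiewicz inequalities give linear convergence of line-search methods to some critical point [10]. Sharp estimates for block steepest descent compare each Ritz value with the two eigenvalues next to it [14]. A recent analysis of accelerated Krylov eigensolvers proves convergence to some set of eigenpairs [2].

Convergence to the optimum is known for simpler iterations. Examples are single-vector steepest ascent [6, Theorem 1.3.1], Riemannian steepest descent from a suitable start [1], and Rayleigh–Ritz ascent along random directions [3]. The stable manifold argument for avoiding saddle points [9] needs a smooth iteration map and a start that has a density in the state space. The LMSVD map is discontinuous, and all its stored blocks are determined by the first one. To our knowledge, no earlier result proves that LMSVD, with general block size and memory, reaches the maximum of (1) from a cold start.

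### 1.1 Contributions

We analyze Algorithm 2 of [11], including its two stabilization steps with positive thresholds. We work in exact arithmetic and fix a convention for multiple eigenvalues of the small projected matrices. For $m\ge5$ and any bounded memory, we prove that the whole sequence converges to the **global maximizer** of (1) in each of the following situations (Theorems 3.1 and 4.1).

- The starting block is any matrix of full column rank, and $A$ lies outside a null set depending on it.
- $A$ is an integer matrix with entries bounded by $H$, outside a fraction $O(H^{-1/2}\log H)$ of such matrices. The starting block is any rational matrix of full column rank.
- The vector of singular values lies outside a null set, the singular vectors are arbitrary, and the starting block is drawn from a density. Convergence then holds almost surely.

The uniform nonsingularity that [11] would have to assume is part of our conclusion, and we determine the exact asymptotic rate. Some restriction on the data is necessary: we give a $5\times5$ example on which SSI converges to the maximum while LMSVD never finds the largest singular value.

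The proof has two parts. First, stabilization eventually discards all stored directions, so LMSVD can fail only by losing a dominant direction exactly, at a finite step. Second, such a loss would distinguish some eigenvalues of $B$ from the others. By an Abel–Ruffini type argument, solving the small eigenvalue problems of LMSVD cannot achieve this.

The algebraic tools are classical. Conjugation of eigenvectors has been used to prove controllability of graphs [5] and transversality of subspaces in dynamics [12]. What we add is that such transversality survives arbitrarily many Rayleigh–Ritz steps, and that it determines the limit of LMSVD.

### 1.2 Organization

Section 2 states the algorithm. Section 3 proves convergence under an algebraic assumption on the input, and Section 4 verifies that assumption in the situations above. Section 5 gives the counterexample, and Section 6 concludes.

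### 1.3 Notations

The eigenvalues of $B$ are $\lambda_1\ge\dots\ge\lambda_m\ge0$, so $\lambda_a=\sigma_a^2$, and we set $\lambda_{m+1}=0$. Corresponding orthonormal eigenvectors are $v_1,\dots,v_m$. For an index set $S$, the matrix $V_S$ has the columns $v_a$ with $a\in S$, and $V_k=[v_1,\dots,v_k]$.

For $X\in\mathbb R^{m\times k}$ with orthonormal columns, the Ritz values $\theta_1(X)\ge\dots\ge\theta_k(X)$ are the eigenvalues of $X^{\mathrm T}BX$. We write $\mathcal L^*$ for the solution set of (1) and $\mathbf{dist}(X,\mathcal L^*)$ for the Frobenius distance to it. The alternating group on $\rho$ letters is $\mathfrak A_\rho$. "Almost every" refers to Lebesgue measure.

## 2 Limited Memory Subspace Optimization

### 2.1 Framework

Iteration $i$ computes an intermediate block $\hat X^{(i)}$ by maximizing $\Phi$ over a search space that contains $X^{(i)}$. It then orthonormalizes $B\hat X^{(i)}$. The other search directions come from one of the two histories proposed in [11]:

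$$Z=[X^{(i-1)},\dots,X^{(i-p)}]\qquad\text{or}\qquad Z=[\hat X^{(i-1)},\dots,\hat X^{(i-p)}]. \tag{2}$$

Our results cover both. The memory length $p$ may be chosen by any rule, including the adaptive rule of [11, Section 4.1].

### 2.2 Algorithm Statement

We omit the bookkeeping that saves products with $A$, since it does not affect the iterates.

> **Algorithm 1: LMSVD** [11, Algorithm 2]
>
> Input $A$, a starting block $G\in\mathbb R^{m\times k}$ of rank $k$, an integer $p_{\max}\ge0$, and thresholds $\epsilon_1,\epsilon_2>0$. Let $X^{(0)}$ be the orthonormal factor in a QR factorization of $G$. For $i=0,1,2,\dots$:
>
> 1. Choose $0\le p\le\min(i,p_{\max})$ and form $Z$ by (2).
> 2. Set $P=(I-X^{(i)}X^{(i)\mathrm T})Z$, and remove its columns of norm less than $\epsilon_1$.
> 3. Let the diagonal matrix $D$ hold the eigenvalues of $P^{\mathrm T}P$ that are at least $\epsilon_2$, and let $U$ hold corresponding orthonormal eigenvectors. Set $Q^{(i)}=[X^{(i)},\,PUD^{-1/2}]$.
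> 4. Let $W$ hold $k$ leading orthonormal eigenvectors of $Q^{(i)\mathrm T}BQ^{(i)}$. Set $\hat X^{(i)}=Q^{(i)}W$.
> 5. Let $X^{(i+1)}$ be the orthonormal factor in a QR factorization of $B\hat X^{(i)}$.

The columns of $Q^{(i)}$ are orthonormal. If no stored direction survives Steps 2 and 3, then $Q^{(i)}=X^{(i)}$.

The description in [11] does not say which eigenvectors to take for a multiple eigenvalue. We use the following rule throughout.

**Convention 2.1.** In Steps 3 and 4, the eigenvectors for a multiple eigenvalue are obtained from that eigenvalue and the entries of the small matrix by finitely many arithmetic operations and real square roots.

Gaussian elimination followed by Gram–Schmidt is one such rule. All choices of sign are free.

## 3 Convergence Analysis

We first record the ascent property of a power step and the behavior of SSI. We then state the main theorem and prove it through four lemmas.

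### 3.1 Preliminaries

For $X$ with orthonormal columns, let $R(X)=(I-XX^{\mathrm T})BX$. This residual vanishes exactly when the range of $X$ is invariant under $B$. The next lemma is standard, and the identity in its proof appears in [13, Section 2.2].

**Lemma 3.1.** *Let $X^{\mathrm T}X=I$ and $\theta_k(X)>0$. Then $BX$ has rank $k$, and any orthonormal basis $Y$ of its range satisfies*

$$\theta_j(Y)\ge\theta_j(X)\quad(1\le j\le k),\qquad \Phi(Y)-\Phi(X)\ge\|R(X)\|_{\mathrm F}^2/\lambda_1 .$$

*Proof.* Put $M=X^{\mathrm T}BX$, $R=R(X)$ and $X'=B^{1/2}XM^{-1/2}$. The columns of $X'$ are orthonormal. Since $X^{\mathrm T}B^2X=M^2+R^{\mathrm T}R$,

$$X'^{\mathrm T}BX'=M+M^{-1/2}R^{\mathrm T}RM^{-1/2}.$$

Thus the map $X\mapsto X'$ decreases no Ritz value and increases $\Phi$ by at least $\|R\|_{\mathrm F}^2/\lambda_1$. Applying it twice gives an orthonormal basis of the range of $BX$. □

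Suppose $\theta_k(X^{(0)})>0$. The search space contains $X^{(i)}$, so Cauchy interlacing and Lemma 3.1 show that all iterates have $k$ columns and

$$\theta_j(X^{(i)})\le\theta_j(\hat X^{(i)})\le\theta_j(X^{(i+1)})\le\lambda_j,\qquad 1\le j\le k. \tag{3}$$

### 3.2 Convergence of SSI

We need the classical result in the following form.

**Proposition 3.1.** *Let $\{X^{(i)}\}$ be generated by SSI. Suppose that $\lambda_k>\lambda_{k+1}>0$ and that $V_k^{\mathrm T}X^{(0)}$ is nonsingular. Then $\mathbf{dist}(X^{(i)},\mathcal L^*)\to0$ and*

$$\lambda_j-\theta_j(X^{(i)})=O\big((\lambda_{k+1}/\lambda_j)^{2i}\big),\qquad 1\le j\le k. \tag{4}$$

*If $V_S^{\mathrm T}X^{(0)}$ is also nonsingular for $S=\{1,\dots,k-1,k+1\}$, then*

$$\lim_{i\to\infty}\frac{\mathbf{dist}(X^{(i+1)},\mathcal L^*)}{\mathbf{dist}(X^{(i)},\mathcal L^*)}=\frac{\lambda_{k+1}}{\lambda_k}. \tag{5}$$

*Proof.* In the eigenvector basis, the range of $X^{(i)}$ is that of $\begin{bmatrix}I\\T^{(i)}\end{bmatrix}$, where

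$$T^{(i)}_{ab}=(\lambda_a/\lambda_b)^i\,T^{(0)}_{ab},\qquad b\le k<a.$$

Hence $T^{(i)}\to0$. The singular values of $T^{(i)}$ are the tangents of the principal angles $\phi_j$ between $X^{(i)}$ and $V_k$, while $\mathbf{dist}(X^{(i)},\mathcal L^*)^2=\sum_j4\sin^2(\phi_j/2)$. So the distance equals $(1+o(1))\|T^{(i)}\|_{\mathrm F}$.

Let $T_j^{(i)}$ consist of the first $j$ columns of $T^{(i)}$. The max–min principle gives $\theta_j(X^{(i)})\ge\lambda_j/(1+\|T_j^{(i)}\|_2^2)$, which yields (4).

The last hypothesis says that $T^{(0)}_{k+1,k}\ne0$. In that case $(\lambda_k/\lambda_{k+1})^i\|T^{(i)}\|_{\mathrm F}$ has a positive finite limit, which proves (5). □

### 3.3 Convergence of LMSVD

Fix an integer $\rho$ such that

$$\max(5,k+1)\le\rho\le m,\qquad\text{and either }\rho=m\text{ or }\rho>(p_{\max}+1)k. \tag{6}$$

The main case is $\rho=m$. Smaller values allow for rank-deficient matrices and for arbitrary trailing singular values. Put

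$$\chi(t)=\det(tI-B),\qquad \chi_\rho(t)=\prod_{a=1}^{\rho}(t-\lambda_a).$$

When $\lambda_1,\dots,\lambda_\rho$ are distinct, we call a field $K\subset\mathbb R$ **admissible** if it contains the coefficients of $\chi$ and $\chi_\rho$, and the Galois group of $\chi_\rho$ over $K$ contains $\mathfrak A_\rho$.

**Assumption 3.1.** *For some $\rho$ satisfying (6):*

*(a) $\lambda_1>\dots>\lambda_\rho>\lambda_{\rho+1}$ and $\theta_k(X^{(0)})>\lambda_{\rho+1}$;*

*(b) some admissible field contains the entries of $G^{\mathrm T}B^jG$ for all $j\ge0$.*

The assumption concerns only the input. For $\rho=m$, part (a) just says that the singular values of $A$ are distinct and nonzero. Section 4 shows that the assumption holds for every $G$ and almost every $A$.

**Theorem 3.1.** *Let $\{X^{(i)}\}$ and $\{\hat X^{(i)}\}$ be generated by Algorithm 1 with Convention 2.1, and let Assumption 3.1 hold. Then*

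$$\inf_{i\ge0}\sigma_{\min}(V_k^{\mathrm T}X^{(i)})>0,\qquad \lim_{i\to\infty}\mathbf{dist}(X^{(i)},\mathcal L^*)=\lim_{i\to\infty}\mathbf{dist}(\hat X^{(i)},\mathcal L^*)=0,$$

*and (4) holds. If some search space equals $\mathbb R^m$, all later iterates are optimal. Otherwise the asymptotic rate is exactly (5).*

The first lemma is the only place where the positivity of the thresholds is essential.

**Lemma 3.2.** *Suppose that $\theta_k(X^{(0)})>0$ and that every eigenvalue of $B$ that is at least $\theta_k(X^{(0)})$ is simple. Then the ranges of $X^{(i)}$ and $\hat X^{(i)}$ converge to one invariant subspace, and $Q^{(i)}=X^{(i)}$ for all large $i$.*

*Proof.* By (3), the $j$-th Ritz values of both sequences have a common limit $\mu_j\ge\theta_k(X^{(0)})$. Lemma 3.1 then gives $R(\hat X^{(i)})\to0$.

Every cluster point of $\{\hat X^{(i)}\}$ therefore spans an invariant subspace on which $B$ has the eigenvalues $\mu_1,\dots,\mu_k$. These eigenvalues are simple, so there is only one such subspace $\mathcal V$. Let $\Pi$ be the orthogonal projector onto it. By compactness, $\hat X^{(i)}\hat X^{(i)\mathrm T}\to\Pi$.

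The map $X\mapsto BX(X^{\mathrm T}B^2X)^{-1}X^{\mathrm T}B$ sends $\hat X^{(i)}$ to $X^{(i+1)}X^{(i+1)\mathrm T}$. Since $\mu_k>0$, we have $B\mathcal V=\mathcal V$. The map is thus continuous at every orthonormal basis of $\mathcal V$ and takes the value $\Pi$ there. Hence $X^{(i)}X^{(i)\mathrm T}\to\Pi$ as well.

Each block $Y$ of the history (2) is at most $p_{\max}$ iterations old, so

$$\|(I-X^{(i)}X^{(i)\mathrm T})Y\|_2\le\|YY^{\mathrm T}-X^{(i)}X^{(i)\mathrm T}\|_2\longrightarrow0 .$$

For all large $i$, Step 2 therefore removes every column of $P$. □

In the next three lemmas, Assumption 3.1 is in force. The first is the classical fact that equations of low degree do not reduce an alternating Galois group.

**Lemma 3.3.** *Let $K$ be admissible, and let $\alpha\in\mathbb R$ be a root of a nonzero polynomial over $K$ of degree less than $\rho$. Then $K(\alpha)$ is admissible.*

*Proof.* Let $L=K(\lambda_1,\dots,\lambda_\rho)$ and $\Gamma=\mathrm{Gal}(L/K)$. Restriction to $L$ identifies the Galois group of $\chi_\rho$ over $K(\alpha)$ with $\Gamma'=\mathrm{Gal}(L/(L\cap K(\alpha)))$ [8, Chapter VI, Theorem 1.12]. Therefore

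$$d:=[\mathfrak A_\rho:\mathfrak A_\rho\cap\Gamma']\le[\Gamma:\Gamma']\le[K(\alpha):K]<\rho .$$

The action of $\mathfrak A_\rho$ on the $d$ cosets of $\mathfrak A_\rho\cap\Gamma'$ is not faithful, because $\rho!/2>d!$. Since $\rho\ge5$, the group $\mathfrak A_\rho$ is simple, so the action is trivial. It is also transitive. Hence $d=1$, that is, $\mathfrak A_\rho\subset\Gamma'$. □

In particular, adjoining a real square root preserves admissibility.

**Lemma 3.4.** *Suppose that each of $Q^{(0)},\dots,Q^{(i-1)}$ has fewer than $m$ columns. Then some admissible field contains the entries of $X^{(i)\mathrm T}B^jX^{(i)}$ for all $j\ge0$.*

*Proof.* All fields in this proof contain the field of Assumption 3.1(b). For such a field $K$, let $\mathcal M(K)$ be the set of finite $K$-linear combinations of the columns of $G,BG,B^2G,\dots$. Then

$$y,z\in\mathcal M(K)\quad\Longrightarrow\quad By\in\mathcal M(K)\ \text{ and }\ y^{\mathrm T}z\in K. \tag{7}$$

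We show by induction on $i$ that, for some admissible $K$, all columns of $X^{(0)},\hat X^{(0)},\dots,\hat X^{(i-1)},X^{(i)}$ lie in $\mathcal M(K)$. By (7), this proves the lemma.

Up to signs, a QR factorization is the Gram–Schmidt process. By (7), its coefficients require only arithmetic operations and square roots. Lemma 3.3 thus settles the case $i=0$. Now assume the claim for $i$, and let $Q^{(i)}$ have $q<m$ columns. We follow the steps of iteration $i$.

*Steps 1 and 2.* By (7), the columns of $P$ lie in $\mathcal M(K)$. This remains true whichever columns are removed.

*Step 3.* The matrix $P^{\mathrm T}P$ has entries in $K$. Dividing its characteristic polynomial by the highest possible power of $t$ leaves a polynomial over $K$ of degree

$$\mathbf{rank}(P)\le\min(p_{\max}k,\ m-k)<\rho,$$

where the last inequality follows from (6). By Lemma 3.3, we may adjoin the retained eigenvalues one at a time, and then their square roots.

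The eigenspace of a simple eigenvalue is spanned by a vector over the enlarged field, and normalizing that vector takes one square root. Convention 2.1 covers multiple eigenvalues. After finitely many extensions we obtain an admissible field, again called $K$, such that the columns of $Q^{(i)}$ lie in $\mathcal M(K)$.

*Step 4.* The matrix $Q^{(i)\mathrm T}BQ^{(i)}$ has entries in $K$ and order $q$. We have both $q<m$ and $q\le(p_{\max}+1)k$, so $q<\rho$ by (6). As in Step 3, we adjoin its eigenvalues and the square roots needed for $W$. The field stays admissible, and the columns of $\hat X^{(i)}$ now lie in $\mathcal M(K)$.

*Step 5.* This is a multiplication by $B$ followed by a QR factorization, and both were treated above. □

The thresholds and the rule for $p$ only select among finitely many alternatives, so they need not belong to any of these fields.

**Lemma 3.5.** *Let $X\in\mathbb R^{m\times k}$ have orthonormal columns and $\theta_k(X)>\lambda_{\rho+1}$. Suppose that an admissible field $K$ contains the entries of all the matrices $X^{\mathrm T}B^jX$. Then $V_S^{\mathrm T}X$ is nonsingular for every $k$-element set $S\subset\{1,\dots,\rho\}$.*

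*Proof.* Let $L=K(\lambda_1,\dots,\lambda_\rho)$, and for $a\le\rho$ put $h_a(t)=\chi(t)/(t-\lambda_a)\in L[t]$. Since $\lambda_a$ is a simple eigenvalue, $v_av_a^{\mathrm T}=h_a(B)/h_a(\lambda_a)$. Hence

$$N_a:=X^{\mathrm T}v_av_a^{\mathrm T}X=\frac{X^{\mathrm T}h_a(B)X}{h_a(\lambda_a)}$$

has entries in $L$.

Let $\tau\in\mathrm{Gal}(L/K)$, and write $\tau(\lambda_a)=\lambda_{\tau(a)}$. The automorphism $\tau$ fixes every $X^{\mathrm T}B^jX$ and maps the coefficients of $h_a$ to those of $h_{\tau(a)}$. So $\tau(N_a)=N_{\tau(a)}$. It follows that the numbers

$$w(S):=\det\Big(\sum_{a\in S}N_a\Big)=\det(V_S^{\mathrm T}X)^2$$

satisfy $\tau(w(S))=w(\tau(S))$.

The group $\mathfrak A_\rho$ is transitive on $k$-element sets, because the stabilizer of such a set in the symmetric group contains a transposition. Therefore either all $w(S)$ vanish or none does.

By the Cauchy–Binet formula,

$$\sum_S w(S)=\det\Big(\sum_{a\le\rho}N_a\Big).$$

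If this determinant were zero, the range of $X$ would contain a unit vector orthogonal to $v_1,\dots,v_\rho$. For $\rho=m$ that is impossible. For $\rho<m$ it contradicts $\theta_k(X)>\lambda_{\rho+1}$. So no $w(S)$ vanishes. □

We can now prove the main theorem.

*Proof of Theorem 3.1.* By (3) and Assumption 3.1(a), $\theta_k(X^{(i)})>\lambda_{\rho+1}$ for all $i$. Moreover $\lambda_k>\lambda_{k+1}>0$, because $k+1\le\rho$.

Suppose first that some $Q^{(i)}$ has $m$ columns, and let $i_*$ be the first such index. Then $\hat X^{(i_*)}$ is optimal, and by (3) so are all later iterates. For $i\le i_*$, the matrix $V_k^{\mathrm T}X^{(i)}$ is nonsingular by Lemmas 3.4 and 3.5. All assertions follow in this case.

Otherwise, Lemmas 3.4 and 3.5 show that $V_S^{\mathrm T}X^{(i)}$ is nonsingular for every $i$ and every $k$-element set $S\subset\{1,\dots,\rho\}$. By Lemma 3.2 there is an $i_0$ such that $Q^{(i)}=X^{(i)}$ for all $i\ge i_0$. For these $i$, the blocks $\hat X^{(i)}$ and $X^{(i)}$ have the same range, and these ranges are those of SSI started at $X^{(i_0)}$. Proposition 3.1 gives convergence to $\mathcal L^*$, together with (4) and (5).

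Finally, the numbers $\sigma_{\min}(V_k^{\mathrm T}X^{(i)})$ are positive and tend to $1$, so their infimum is positive. □

### 3.4 Remarks on the convergence result

Theorem 3.1 cannot hold for the entire SSI+ class, since a member of that class may jump to any saddle point with a larger objective value. Lemmas 3.4 and 3.5 identify the property of LMSVD that excludes such jumps.

Estimate (4) justifies the use of guard vectors in LMSVD. If only $r<k$ singular values are wanted, their errors are $O((\lambda_{k+1}/\lambda_r)^{2i})$. Equality (5) shows that, with fixed positive thresholds and proper search spaces, the memory acts only during a finite initial phase and does not change the asymptotic factor.

The theorem gives no bound on the length of that phase. It concerns the infinite sequence, so a run with a stopping tolerance can still terminate near a saddle point, as happens in [11, Table 1]. We make no convergence claim for the version without stabilization, to which Lemma 3.2 does not apply.

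## 4 Verifying the Assumption

### 4.1 Generic matrices, integer matrices and random starts

In this section $5\le m\le n$, and $G$ has rank $k<m$.

**Theorem 4.1.** *Assumption 3.1, and hence the conclusion of Theorem 3.1, holds in each of the following cases.*

*(a) $G$ is fixed, and $A\in\mathbb R^{m\times n}$ lies outside a null set depending only on $G$. It is also enough to take $A=[A_0,z]$, where $A_0A_0^{\mathrm T}$ has $m$ distinct eigenvalues and $z\in\mathbb R^m$ lies outside a null set depending only on $A_0$ and $G$.*

*(b) $G$ is any rational matrix, and $A$ is an integer matrix with entries in $[-H,H]$ outside an exceptional set independent of $G$. For fixed $m$ and $n$, the proportion of exceptional matrices is $O(H^{-1/2}\log H)$.*

*(c) For some $\rho$ satisfying (6), the eigenvalues $\lambda_1,\dots,\lambda_\rho$ are algebraically independent over $\mathbb Q(\lambda_{\rho+1},\dots,\lambda_m)$. The block $G$ satisfies $\theta_k(X^{(0)})>\lambda_{\rho+1}$ and lies outside a null set depending on $A$.*

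We use repeatedly that the coordinates of almost every point of $\mathbb R^N$ are algebraically independent over a given countable subfield of $\mathbb R$. Indeed, the other points lie in the zero sets of countably many nonzero polynomials.

In particular, the spectral condition in (c) holds for almost every $(\lambda_1,\dots,\lambda_\rho)$, whatever the trailing eigenvalues are. The inequality in (c) holds for every $G$ if $\rho=m$. It holds for almost every $G$ if $\lambda_{\rho+1}=\lambda_m$, because a generic $k$-dimensional subspace meets an eigenspace of dimension $m-\rho$ only at zero. This includes matrices of rank $\rho$.

For (b) we use the quantitative Hilbert irreducibility theorem of Cohen [4]; see also [16, Sections 3.3 and 3.4].

> *Let $f\in\mathbb Z[y_1,\dots,y_N][t]$ be monic and separable in $t$, with Galois group $\Gamma$ over $\mathbb Q(y_1,\dots,y_N)$. For all but $O(H^{N-1/2}\log H)$ points of $\mathbb Z^N\cap[-H,H]^N$, the specialized polynomial is separable and its Galois group over $\mathbb Q$ is isomorphic to $\Gamma$.*

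*Proof of Theorem 4.1.* (a) Take $\rho=m$, and consider first $A=[A_0,z]$. Let $\nu_a$ and $u_a$ be the eigenvalues and orthonormal eigenvectors of $A_0A_0^{\mathrm T}$. Let $F$ be the countable field generated by the $\nu_a$ and the entries of $G$, $A_0$ and the $u_a$.

For almost every $z$, the entries of $z$ are algebraically independent over $F$. The same is then true of the numbers $\zeta_a=u_a^{\mathrm T}z$. Since $B=A_0A_0^{\mathrm T}+zz^{\mathrm T}$,

$$\chi(t)=\prod_a(t-\nu_a)-\sum_a\zeta_a^2\prod_{b\ne a}(t-\nu_b).$$

Evaluating at $t=\nu_a$ shows that the $m$ non-leading coefficients of $\chi$ are the image of $(\zeta_1^2,\dots,\zeta_m^2)$ under an invertible affine map over $F$. They are therefore algebraically independent over $F$, and they generate $F(\zeta_1^2,\dots,\zeta_m^2)$ over $F$.

Over this field $\chi$ is the general polynomial of degree $m$. Its roots are distinct and nonzero, and its Galois group is the full symmetric group [8, Chapter VI, §2]. By Lemma 3.3, whose proof does not use Assumption 3.1(b), the field $F(\zeta_1,\dots,\zeta_m)$ is admissible. It contains the entries of $A$ and $G$, so Assumption 3.1 holds.

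Next, for almost every $A=[A_0,z]$, all entries of $A$ are algebraically independent over $\mathbb Q(G)$. The discriminant of the characteristic polynomial of $A_0A_0^{\mathrm T}$ is a nonzero integer polynomial in the entries of $A_0$. To see this, take the first $m-1$ diagonal entries of $A_0$ to be $1,\dots,m-1$ and all other entries to be zero. Hence the $\nu_a$ are distinct. Also $F$ is algebraic over $\mathbb Q(G,A_0)$, so the entries of $z$ remain algebraically independent over $F$. The preceding argument applies.

(b) Apply the proof of (a) to a rational $G$ and a real $A$ with algebraically independent entries. It shows that the Galois group of $\det(tI-AA^{\mathrm T})$ over the rational function field $\mathbb Q(A)$ contains $\mathfrak A_m$.

By Cohen's theorem, for all but the stated proportion of integer matrices, $\chi$ is separable and its Galois group has order at least $m!/2$. That group then contains $\mathfrak A_m$. The condition $\det B=0$ excludes a further proportion $O(1/H)$. For the remaining matrices, $\mathbb Q$ itself is admissible with $\rho=m$, and it contains the entries of $G^{\mathrm T}B^jG$ for every rational $G$.

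(c) Algebraic independence implies $\lambda_1>\dots>\lambda_\rho>\lambda_{\rho+1}$. Put $y_a=G^{\mathrm T}v_a\in\mathbb R^k$. For almost every $G$, the entries of $y_1,\dots,y_m$ are algebraically independent over $\mathbb Q(\lambda_1,\dots,\lambda_m)$.

Let $E$ be the field generated by these entries and all the eigenvalues. It is a rational function field over $\mathbb Q(\lambda_{\rho+1},\dots,\lambda_m)$. Thus every permutation of the pairs $(\lambda_1,y_1),\dots,(\lambda_\rho,y_\rho)$ defines an automorphism of $E$. The common fixed field $K$ contains the coefficients of $\chi$ and $\chi_\rho$, and the entries of

$$G^{\mathrm T}B^jG=\sum_{a=1}^m\lambda_a^j\,y_ay_a^{\mathrm T}.$$

By construction, the Galois group of $\chi_\rho$ over $K$ is the full symmetric group. So $K$ is admissible. □

### 4.2 Stability under perturbation of the matrix

Assumption 3.1 is not an open condition, but convergence to the maximum is almost always stable under small changes of $A$.

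**Corollary 4.1.** *Fix $G$, $p_{\max}$, $\epsilon_1$ and $\epsilon_2$. Suppose that the remaining choices in Algorithm 1 follow fixed semialgebraic rules consistent with Convention 2.1. Then $\mathbf{dist}(X^{(i)},\mathcal L^*)\to0$ for all $A$ in an open subset of $\mathbb R^{m\times n}$ of full measure.*

*Proof.* Let $\mathcal G_i$ be the set of matrices $A$ that have $m$ distinct nonzero singular values and satisfy

$$\Phi(X^{(i)})>\lambda_1+\dots+\lambda_{k-1}+\lambda_{k+1}.$$

The right-hand side is the largest non-optimal critical value of (1). For $A\in\mathcal G_i$, the limit in Lemma 3.2 is therefore optimal.

By Theorems 3.1 and 4.1(a), the union of the $\mathcal G_i$ has full measure. Each $X^{(i)}$ is a semialgebraic function of $A$, so $\mathcal G_i$ is semialgebraic and differs from its interior by a null set. The union of the interiors is the required set. □

## 5 A Counterexample Under the Classical Assumptions

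Assumption 3.1(b) cannot be replaced by nonsingularity of $V_k^{\mathrm T}X^{(0)}$. Let $k=2$ and

$$B=\mathbf{diag}(5,4,3,2,1),\qquad A=B^{1/2},\qquad G=[g_1,g_2],$$

$$g_1=\tfrac1{10}e_1+e_4+e_5,\qquad g_2=e_2+e_3 .$$

The eigenvalues are simple and $V_2^{\mathrm T}G=\mathbf{diag}(1/10,1)$, so SSI converges to the maximum. Now run LMSVD with $\epsilon_1\le0.1$, $\epsilon_2\le0.01$, either history in (2), and $p=1$ at iteration $1$.

The vectors $g_1$ and $g_2$ lie in complementary invariant subspaces. So, up to order and sign, the columns of $X^{(0)}$ and $\hat X^{(0)}$ are the normalized $g_j$, and those of $X^{(1)}$ are the normalized $Bg_j$. At iteration $1$ the columns of $P$ are orthogonal, with squared norms

$$1-\frac{3.05^2}{2.01\cdot5.25}>0.1\qquad\text{and}\qquad 1-\frac{49}{50}=0.02 .$$

Nothing is removed, and the search space is

$$\mathcal S=\mathbf{span}\{e_2,e_3\}\oplus\mathbf{span}\{g_1,Bg_1\}.$$

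A nonzero vector of the second summand has the form $y=f(B)g_1$, where $f\ne0$ has degree at most one. Since $f(5)=4f(2)-3f(1)$, the Cauchy–Schwarz inequality gives $f(5)^2\le\frac{41}2\big(f(2)^2+2f(1)^2\big)$. Consequently

$$y^{\mathrm T}(3I-B)y=f(2)^2+2f(1)^2-\tfrac1{50}f(5)^2>0 .$$

Both Ritz values of the second summand are thus less than $3$, and $\hat X^{(1)}$ spans $\mathbf{span}\{e_2,e_3\}$. By induction, every later search space contains this plane and is contained in $\mathcal S$. LMSVD therefore remains at this saddle point and misses $\lambda_1=5$. Here $\chi$ splits over $\mathbb Q$, so no field is admissible.

## 6 Conclusions

For LMSVD in exact arithmetic, with positive thresholds and algebraic tie-breaking, we have strengthened convergence to the set of critical points into convergence to the global maximizer, with the exact asymptotic rate. For $m\ge5$ this holds for every full-rank start and almost every matrix, for all block sizes and all bounded memory lengths.

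Our argument leaves two questions open. The first is whether a random start suffices for every fixed spectrum with $\lambda_k>\lambda_{k+1}$. The second is whether the time spent near saddle points admits a useful bound.
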